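# One Block, Not Two: Matching Lower and Upper Bounds for Constant-Step ScaleBiO

Claude

*Autonomous unpublished manuscript*

## Abstract

ScaleBiO makes first-order bilevel optimization affordable for large models by updating each of its two model copies on one of $J$ parameter blocks per step. The two blocks are drawn independently, and the known guarantee is $O(\epsilon^{-7})$ steps to reach an $\epsilon$-stationary point. This paper determines how far that guarantee can be improved. We assume smooth objectives, a strongly convex inner problem, mean-square smooth training minibatches, and a common initialization of the copies. The penalty and step sizes are arbitrary constants, with equal step sizes for the two copies. Under the best such tuning, ScaleBiO needs $\Theta(J\epsilon^{-6})$ steps in the worst case at a fixed noise level, and $\Theta(J\epsilon^{-3})$ steps with exact gradients. Both rates are caused by the independence of the blocks. If the copies share one block, the same iteration needs $\Theta(J\epsilon^{-4})$ and $\Theta(J\epsilon^{-2})$ steps. When the outer objective is strongly convex, a minibatch separation of order $\epsilon^{-2}$, up to a logarithm, persists for every fixed-penalty linear variant of the method. This includes deterministic step-size schedules, unequal step sizes, momentum and averaging.

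## 1 Introduction

Choosing the weights of training sources is naturally a bilevel problem:

$$
\min_{\lambda}\ \mathcal L(\lambda)=L_1(\lambda,w_*(\lambda))\qquad\text{s.t.}\qquad w_*(\lambda)=\arg\min_w L_2(\lambda,w). \tag{1}
$$

Here $\lambda$ determines the weights, $w$ is the model, and $L_1,L_2$ are the validation and training losses. Penalty methods solve (1) without second derivatives (Kwon et al., 2023). They train one model $u$ on $L_2$ and another model $w$ on $L_1+\alpha L_2$. They then estimate $\nabla\mathcal L$ from the difference between the two, magnified by the large penalty $\alpha$.

ScaleBiO (Pan et al., 2024b) combines this approach with randomized block updates and applies it to models with about 30 billion parameters. Its analysis gives $\mathbb E\|\nabla\mathcal L\|^2=O(K^{-2/7})$ after $K$ steps, which is a complexity of $O(\epsilon^{-7})$. This equals the bound of Kwon et al. (2023) without blocks, and so suggests that block updates leave the exponent unharmed.

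Later work on methods without blocks reached $O(\epsilon^{-4})$ when the minibatch losses are smooth (Kwon et al., 2024; X. Chen et al., 2026). The gain comes from training both models on the same minibatch, so that the noise cancels in their difference. ScaleBiO also uses one minibatch for both models, but line 3 of its Algorithm 1 draws their blocks independently. This raises a question:

<p align="center"><i>What is the best rate that ScaleBiO can be tuned to achieve, and what does drawing two blocks cost?</i></p>

We answer it for plain gradient steps with constant parameters and equal step sizes for the two models. This is the setting of the convergence theorem of Pan et al. (2024b). Our contributions, all under Assumptions 1–3 below, are as follows.

- **Lower bounds for every such tuning.** With independent blocks, ScaleBiO needs $\Omega(J\epsilon^{-6})$ steps at a fixed noise level, even when $L_2$ is quadratic and the noise is additive. With exact gradients it still needs $\Omega(J\epsilon^{-3})$ steps, because the block draws alone can destabilize it.
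- **Matching upper bounds.** The unmodified iteration attains both rates, which improves $K^{-2/7}$ to $K^{-1/3}$. Sharing the block gives $\Theta(J\epsilon^{-4})$ and $\Theta(J\epsilon^{-2})$ at the same cost per step. We also obtain the sharp dependence on how often the blocks are shared.
- **A separation for all linear variants.** For strongly convex $\mathcal L$ and a fixed noise level, every fixed-penalty linear variant with independent blocks needs $\Omega(J\epsilon^{-4})$ steps. Shared blocks need only $O(J\epsilon^{-2}\log(1/\epsilon))$.

| Blocks | Minibatches, fixed noise level | Exact gradients |
|---|---|---|
| Independent (Pan et al., 2024b) | $O(\epsilon^{-7})$, $J$ fixed | not treated separately |
| Independent (this paper) | $\Theta(J\epsilon^{-6})$ | $\Theta(J\epsilon^{-3})$ |
| Shared (this paper) | $\Theta(J\epsilon^{-4})$ | $\Theta(J\epsilon^{-2})$ |

*Table 1: Steps needed to reach $\mathbb E\|\nabla\mathcal L\|^2\le\epsilon^2$. The last two rows are worst-case counts under Assumptions 1–3, for the best constant tuning with $\eta_u=\eta_w$.*

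## 2 Related Work

### 2.1 Bilevel Optimization

With nested loops, penalty methods reach $\tilde O(\epsilon^{-2})$ for exact gradients and $\tilde O(\epsilon^{-6})$ under bounded variance (L. Chen et al., 2025). Kwon et al. (2024) obtain $O(\epsilon^{-4})$ under mean-square smoothness. The closest upper bounds to ours are those of X. Chen et al. (2026), who attain $O(\epsilon^{-6})$ and $O(\epsilon^{-4})$ with a single loop and constant batches by adding a projection and momentum. These exponents are therefore known for other algorithms. Our upper bound shows that neither addition is needed, and it covers block updates.

Gu et al. (2026) and Pan and Yang (2026) prove $\Omega(\epsilon^{-6})$ oracle lower bounds when the noise is only assumed to have bounded variance. Such bounds cannot hold under mean-square smoothness, where $\epsilon^{-4}$ is attainable, and they say nothing about exact gradients. Our lower bounds apply in exactly these two cases. They are necessarily specific to the algorithm, since the shared-block variant beats them. To our knowledge they have not been proved before.

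Several ideas in our proofs come from earlier work. Tracking the difference of the two models follows Kwon et al. (2024) and X. Chen et al. (2026). The target of the rescaled difference is the auxiliary variable of SOBA (Dagréou et al., 2022). Example 5 is related in spirit to the lower bounds of Drori and Shamir (2020) for SGD, in which the method's own errors carry it uphill.

### 2.2 Data Reweighting and Block Updates

ScaleBiO takes its block updates from randomized coordinate descent (Nesterov, 2012) and LISA (Pan et al., 2024a). TANDEM (Wang et al., 2025) periodically synchronizes the two models to make data reweighting more stable. BROS (Zhang et al., 2026) uses random subspaces together with Hessian-vector products.

Sharing randomness between the two terms of a difference is the classical method of common random numbers (Glasserman and Yao, 1992). Ying et al. (2026) recommend it for minibatches and dropout masks in finite-difference bilevel methods. We quantify what is lost when the block draw is not shared.

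## 3 Methods

### 3.1 Problem Formulation

We consider (1) with unconstrained $\lambda$, in any dimension. The coordinates of $w$ are partitioned into $J\ge2$ blocks. One number $\ell\ge1$ bounds all regularity constants.

**Assumption 1.**

1. $L_1$ is twice continuously differentiable, is $\ell$-Lipschitz in $w$, and has an $\ell$-Lipschitz gradient.
2. $L_2$ has an $\ell$-Lipschitz gradient and Hessian, and is $(1/\ell)$-strongly convex in $w$.
3. The initialization satisfies $w_0=u_0$, $\|u_0-w_*(\lambda_0)\|\le\ell$ and $\mathcal L(\lambda_0)-\inf\mathcal L\le\ell$.

**Assumption 2.** The minibatch gradients $\nabla L_1(\cdot\,;D_{\rm val})$ and $\nabla L_2(\cdot\,;D_{\rm tr})$ are unbiased, with variance at most $\sigma^2$, where $\sigma\in[0,1]$.

**Assumption 3.** The error $\mathcal E(\lambda,w)=\nabla L_2(\lambda,w;D_{\rm tr})-\nabla L_2(\lambda,w)$ satisfies
$$
\mathbb E\|\mathcal E(\lambda,w)-\mathcal E(\lambda,u)\|^2\le\ell^2\sigma^2\|w-u\|^2 .
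$$

Items 1 and 2 of Assumption 1, together with bounded variance, are the hypotheses of Pan et al. (2024b). The condition $w_0=u_0$ says that both models start from the same checkpoint. Assumption 3 holds when the individual training losses are uniformly smooth, with $\sigma^2$ of the order of the inverse batch size. The case $\sigma=0$ is that of exact gradients.

### 3.2 Algorithm

We add a parameter $\rho\in[0,1]$ that controls how often the second block is drawn afresh.

> **Algorithm 1.** For $k=0,1,\dots$, using fresh randomness at each step:
>
> 1. Draw $j_k$ uniformly from $\{1,\dots,J\}$. With probability $\rho$, draw $r_k$ uniformly and independently. Otherwise set $r_k=j_k$. Let $P_k,Q_k$ be the coordinate projections onto blocks $j_k,r_k$.
> 2. Independently draw $D^k_{\rm tr}$ and $D^k_{\rm val}$, and form
> $$\begin{aligned}g^u_k&=P_k\nabla_wL_2(\lambda_k,u_k;D^k_{\rm tr}),\\ g^w_k&=Q_k\big[\nabla_wL_1(\lambda_k,w_k;D^k_{\rm val})+\alpha\nabla_wL_2(\lambda_k,w_k;D^k_{\rm tr})\big],\\ g^\lambda_k&=\nabla_\lambda L_1(\lambda_k,w_k;D^k_{\rm val})+\alpha\big[\nabla_\lambda L_2(\lambda_k,w_k;D^k_{\rm tr})-\nabla_\lambda L_2(\lambda_k,u_k;D^k_{\rm tr})\big].\end{aligned}$$
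> 3. Set $u_{k+1}=u_k-\alpha\eta_ug^u_k$, $\ w_{k+1}=w_k-\eta_wg^w_k$, $\ \lambda_{k+1}=\lambda_k-\eta_\lambda g^\lambda_k$.

The case $\rho=1$ is ScaleBiO, and $\rho=0$ is the shared-block variant. A *tuning* is a choice of positive constants $\alpha$, $\eta_\lambda$ and $\eta_u=\eta_w$. It may depend on $\ell,J,\rho,\sigma,\epsilon$ and the number of steps.

### 3.3 The Mismatch Term

Put $\beta=\alpha\eta_u$ and $z_k=\alpha(w_k-u_k)$. Then

$$
z_{k+1}=z_k-\beta Q_k\hat v_k-\alpha\beta\,(Q_k-P_k)\hat F_k, \tag{2}
$$

where

$$
\hat F_k=\nabla_wL_2(\lambda_k,u_k;D^k_{\rm tr}),\qquad \hat v_k=\nabla_wL_1(\lambda_k,w_k;D^k_{\rm val})+\alpha\big[\nabla_wL_2(\lambda_k,w_k;D^k_{\rm tr})-\hat F_k\big].
$$

The last term of (2) has mean zero and vanishes when the blocks agree. Otherwise it injects a raw training gradient multiplied by $\alpha$, and $\alpha$ must be at least of order $1/\epsilon$.

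With minibatches, this term reintroduces the noise that the common minibatch had cancelled. With exact gradients it creates a feedback loop. Movement of $\lambda$ makes $\hat F_k$ nonzero, which perturbs $z$, which moves $\lambda$ again.

### 3.4 Theoretical Results

Define

$$
\mathcal K=J\left(\frac1{\epsilon^2}+\frac{\sqrt\rho}{\epsilon^3}+\frac{\sigma^2}{\epsilon^4}+\frac{\rho\sigma^2}{\epsilon^6}\right),\qquad \mathcal K^+=\mathcal K+\frac{J\rho\sigma}{\epsilon^5}.
$$

**Theorem 1 (Lower bound).** *There are absolute constants $\ell_0,c>0$ with the following property. Let $J\ge2$, $\rho,\sigma\in[0,1]$ and $0<\epsilon\le10^{-6}$. For every tuning there is an instance satisfying Assumptions 1–3 with $\ell=\ell_0$ on which*

$$
\mathbb E\|\nabla\mathcal L(\lambda_k)\|^2>\epsilon^2\qquad\text{for all }0\le k\le c\,\mathcal K .
$$

*The instance has at most four outer variables, a quadratic $L_2$, and additive noise.*

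The bound holds at every step, so it covers both the last iterate and a uniformly chosen one.

**Theorem 2 (Upper bound).** *Let Assumptions 1–3 hold and let $0<\epsilon\le1/2$. There are a constant $C$ depending only on $\ell$, and a tuning depending only on $(\ell,J,\rho,\sigma,\epsilon)$, such that:*

1. *$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(\lambda_k)\|^2\le\epsilon^2$ whenever $K\ge C\mathcal K^+$.*
2. *If $\mathcal L$ is $(1/\ell)$-strongly convex, then $\mathbb E\|\nabla\mathcal L(\lambda_K)\|^2\le\epsilon^2$ whenever $K\ge C\epsilon^2\mathcal K^+\log(1/\epsilon)$.*

*Without Assumption 3, both statements hold with $\rho$ replaced by $1$ in $\mathcal K^+$.*

We have $\mathcal K^+\le2\mathcal K$ if $\sigma\ge\epsilon$, if $\sigma\le\epsilon^2$, or if $\rho=0$. In each of these cases, for any fixed $\ell\ge\ell_0$, **the complexity under the best tuning is $\Theta(\mathcal K)$**. This gives Table 1.

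The last theorem allows much more freedom. A *linear variant* of Algorithm 1 fixes $\alpha>0$, keeps steps 1 and 2, and replaces step 3 by

$$
u_k=u_0-\sum_{t<k}a_{k,t}\,g^u_t,\qquad w_k=w_0-\sum_{t<k}b_{k,t}\,g^w_t,\qquad \lambda_k=\lambda_0-\sum_{t<k}c_{k,t}\,g^\lambda_t ,
$$

with arbitrary deterministic real coefficients. This includes schedules, unequal step sizes, momentum, several inner steps per outer step, and any fixed average of the iterates as output.

**Theorem 3 (Linear variants).** *Let $0<\epsilon\le1/4$. Suppose a linear variant achieves $\mathbb E\|\nabla\mathcal L(\lambda_K)\|^2\le\epsilon^2$ on every instance with scalar $\lambda$ and $1$-strongly convex $\mathcal L$ that satisfies Assumptions 1–3 with $\ell=3$. Then*

$$
K\ge\frac{J\sigma^2}{66}\left(\frac1{\epsilon^2}+\frac{\rho}{\epsilon^4}\right).
$$

For $\sigma\ge\epsilon$, part 2 of Theorem 2 matches this up to the logarithm. The three theorems are proved in Appendices B, C and D.

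## 4 Hard Instances

This section builds the instances for Theorem 1. Each example has a scalar outer variable $x$ and a scalar inner variable $w$ located in block 1. Every other block holds one idle coordinate, started at $0$, whose training loss is half its square.

When examples are added on disjoint coordinates, they run side by side and their squared hypergradients add. We say that the algorithm *fails at step $k$* on an example if $\mathbb E\,\mathcal L'(x_k)^2>\epsilon^2$.

Fix $\epsilon\le10^{-6}$ and a tuning, and abbreviate

$$
\eta=\eta_\lambda,\quad \bar\alpha=10^{-3}\alpha,\quad \bar\beta=\bar\alpha\eta_u,\quad \gamma=\frac{\bar\beta}J,\quad \theta=\frac\eta\gamma,\quad m=\rho\bar\alpha^2\bar\beta,\quad T=\frac1\eta+\frac1\gamma .
$$

Thus $\gamma$ is the mean contraction rate of the inner updates, and $T$ is the slower time scale up to a factor of two. Call the tuning *regular* if $\alpha>1/(4\epsilon)$ and $\alpha\eta_u<2$. A regular tuning has $\bar\alpha\ge1$ and $\gamma\le\bar\beta<0.002$.

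### 4.1 Elementary Instances

These three examples have exact gradients.

**Example 1 (Small penalty).** Let $s=\min(1,1/\alpha)$ and
$$
L_2=\tfrac12(w-s)^2,\qquad L_1=\alpha s\,w+x^2+\sin x\sin w .
$$
Start at $x_0=u_0=w_0=0$.

**Example 2 (Lagging model).** Fix a smooth $\psi$ with $\psi(0)=1$ and $\psi(w)=0$ for $|w|\ge1/2$. Let $L_2=\frac\nu2w^2$ and $L_1=\psi(w)\sin x$. Start at $x_0=0$, $u_0=w_0=1$.

**Example 3 (Long slope).** Let $L_2=\frac12w^2$ and $L_1=\phi(x)$. Here $\phi'=-2\epsilon$ on $(-\infty,1/\epsilon]$ and $\phi'=0$ on $[1/\epsilon+1,\infty)$, with a fixed smooth monotone step in between. Start at zero.

**Lemma 1.**

1. *If $\alpha\le1/(4\epsilon)$, the algorithm fails at every step on Example 1.*
2. *If $\alpha\eta_u\ge2$, it fails at every step on Example 2 with $\nu=1$.*
3. *If the tuning is regular, it fails for all $k\le4/\gamma$ on Example 2 with $\nu=1/16000$.*
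4. *It fails for all $k\le1/(2\eta\epsilon^2)$ on Example 3.*

### 4.2 Coupled Instances

The remaining two examples have the form

$$
L_2(x,w;\xi)=10^{-3}\Big[\tfrac12(w-bx)^2+\varsigma\xi w\Big],\qquad L_1(x,w;\xi')=w-bx+\phi(x)+\varsigma\xi'w, \tag{3}
$$

where the minibatches $\xi,\xi'$ are independent uniform signs. Then $w_*(x)=bx$ and $\mathcal L=\phi$.

**Example 4 (Noise and feedback).** Take $b=1$, $\varsigma=\sigma$ and $\phi(x)=hx^2/2$ with $h=1/(2+2\theta)$. Start at $x_0=0$, $u_0=w_0=-1-1/\bar\alpha$.

**Lemma 2.** *For a regular tuning and every $k\ge2T$, Example 4 satisfies*
$$
\mathbb E\,\mathcal L'(x_k)^2\ge\frac{J\sigma^2(1+\rho\bar\alpha^2)}{19200\,T}.
$$
*If $m\theta^2\ge10^6$, it also satisfies $\mathbb E\,\mathcal L'(x_k)^2\ge1/300$, even when $\sigma=0$.*

One could try to evade Lemma 2 by taking tiny inner steps, which suppress the noise, together with large outer steps. The next example rules this out. While the inner models lag, the hypergradient estimate is wrong and pushes $x$ up a hill. The way down is long and nearly flat.

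**Example 5 (Hill).** Take $b=10^{-3}$ and $\varsigma=0$. Start at $x_0=0$, $u_0=w_0=-1/\bar\alpha$. Put
$$
c_0=\frac{b^2}{320},\qquad R=\frac{\theta b}4,\qquad R'=2\theta b+\frac{2c_0\theta}{\epsilon},
$$
and define
$$
\phi'(x)=\begin{cases}0,&x\le-2,\\ b/10,&-1\le x\le R-1,\\ -2\epsilon,&R\le x\le R',\\ 0,&x\ge R'+1.\end{cases}
$$
Fill the three unit gaps with a fixed smooth monotone step.

**Lemma 3.** *In Example 5, $\phi(0)-\inf\phi\le1$. If the tuning is regular and $m\theta^2<10^6$, the algorithm fails for all $\lceil2/\gamma\rceil\le k\le c_0/(\gamma\epsilon^2)$.*

## 5 Discussion

**How often must the blocks be shared?** At a fixed positive noise level, the complexity is of order $J(\epsilon^{-4}+\rho\epsilon^{-6})$. With exact gradients it is of order $J(\epsilon^{-2}+\sqrt\rho\,\epsilon^{-3})$. In both cases the shared-block rate is retained exactly when $\rho=O(\epsilon^2)$. Sharing the block on 99% of the steps therefore leaves the exponent unchanged.

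**Can larger batches compensate?** Take $\rho=1$ and $\sigma^2=1/B$ for batch size $B$. By Theorem 1, the number of samples is $\Omega(J\epsilon^{-6})$ for every $B$, and the number of steps never falls below order $J\epsilon^{-3}$.

**Can another method beat shared blocks?** It cannot improve the exponent of $\epsilon$ under Assumptions 1–3. Taking $L_1$ independent of $w$ gives smooth single-level minimization. In high dimension, that problem requires $\Omega(\epsilon^{-2})$ exact gradients (Carmon et al., 2020) and $\Omega(\sigma^2\epsilon^{-4})$ unbiased gradients of variance $\sigma^2$ (Arjevani et al., 2023).

## 6 Conclusion

Under Assumptions 1–3, with constant parameters, equal inner step sizes and a fixed noise level, the $K^{-2/7}$ rate of ScaleBiO improves to $K^{-1/3}$ and no further. The obstruction is the independent choice of two blocks. Sharing the block improves the rate to $K^{-1/2}$. With exact gradients it improves the rate from $K^{-2/3}$ to $K^{-1}$.

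## Limitations

Theorem 1 concerns constant parameters with $\eta_u=\eta_w$ and stationarity in mean square. Theorem 3 removes the step-size restrictions, but it establishes the smaller bound appropriate to strongly convex $\mathcal L$. Neither theorem covers Adam-type updates, which Pan et al. (2024b) use in their experiments.

The hard instances are instances of the general problem (1), as in their convergence theorem. They are not softmax mixtures of language data. Theorems 1 and 2 do not always match when $\rho>0$ and $\epsilon^2<\sigma<\epsilon$. We have not optimized the absolute constants or the dependence on $\ell$, and we report no experiments.

## Appendix A: Important Lemmas

Write $\mathbb E_t$ and $\operatorname{Var}_t$ for expectation and variance given everything before step $t$. Let $p_t=\mathbf 1[j_t=1]$ and $q_t=\mathbf 1[r_t=1]$.

**Lemma 4.** *For every fixed vector $v$,*
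$$
\mathbb EP_tv=\mathbb EQ_tv=\frac vJ,\qquad \mathbb E\|P_tv\|^2=\mathbb E\|Q_tv\|^2=\frac{\|v\|^2}J,\qquad \mathbb E\|(Q_t-P_t)v\|^2\le\frac{2\rho}J\|v\|^2 .
$$

*Proof.* Both blocks are uniform. The vector $(Q_t-P_t)v$ is zero unless $r_t$ is drawn afresh, and its squared norm is at most $\|P_tv\|^2+\|Q_tv\|^2$. ∎

**Lemma 5.** *Let $Y=q_tA+A'$, where the square-integrable scalars $A,A'$ are determined by the past, $j_t$, and the minibatches of step $t$.*

1. *$\mathbb E\operatorname{Var}_tY\ge\frac{\rho}{2J}\mathbb EA^2$.*
2. *Suppose the validation minibatch is a uniform sign $\xi'_t$, and $A=\kappa\xi'_t+A''$ for a constant $\kappa$, where $A'$ and $A''$ do not depend on $\xi'_t$. Then $\operatorname{Var}_tY\ge\kappa^2/J$.*

*Proof.* Both parts use the law of total variance. For part 1, condition also on $j_t$, the minibatches, and whether $r_t$ is fresh. With probability $\rho$ it is fresh, and the remaining variance is then $A^2\frac1J(1-\frac1J)\ge A^2/(2J)$. For part 2, condition on everything except $\xi'_t$. The remaining variance is $\kappa^2q_t$. ∎

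The next lemma is standard (Ghadimi and Wang, 2018). Let $H(\lambda)=\nabla^2_{ww}L_2$ and $B(\lambda)=\nabla^2_{\lambda w}L_2$, both evaluated at $(\lambda,w_*(\lambda))$. Put
$$
z_*(\lambda)=-H(\lambda)^{-1}\nabla_wL_1(\lambda,w_*(\lambda)).
$$

**Lemma 6.** *Under Assumption 1, $\nabla\mathcal L(\lambda)=\nabla_\lambda L_1(\lambda,w_*(\lambda))+B(\lambda)z_*(\lambda)$. For some $C$ depending only on $\ell$, the maps $w_*$, $z_*$ and $\nabla\mathcal L$ are $C$-Lipschitz, $\|z_*\|\le C$, and $\|\nabla\mathcal L\|^2\le C(\mathcal L-\inf\mathcal L)$.*

*Proof.* The implicit function theorem gives $\nabla w_*=-H^{-1}B^\top$. This yields the formula and the Lipschitz bound on $w_*$. Along $(\lambda,w_*(\lambda))$, the quantities $H^{-1}$, $B$ and $\nabla_wL_1$ are bounded and Lipschitz, and $\nabla_\lambda L_1$ is Lipschitz. The last inequality holds for every function that is bounded below and has a Lipschitz gradient. ∎

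## Appendix B: Proof of Theorem 1

### B.1 Proof of Lemma 1

*Part 1.* At $x=w=0$, the direction $g^\lambda$ is $2x+\cos x\sin w=0$. The direction $g^w$ is a multiple of $\alpha s+\sin x\cos w+\alpha(w-s)=0$. Neither depends on $u$, so $x_k=w_k=0$ for all $k$. However, $\mathcal L(x)=\alpha s^2+x^2+\sin x\sin s$, and hence $\mathcal L'(0)=\sin s\ge s/2\ge2\epsilon$.

*Parts 2 and 3.* Here $\mathcal L(x)=\sin x$, so $\mathcal L'(0)=1$. If $x_t=0$ and $|w_t|\ge1/2$, then $x_{t+1}=0$ and $w_{t+1}=(1-\nu\alpha\eta_uq_t)w_t$.

In part 2 the factor has modulus at least $1$, so $x_k=0$ for all $k$.

In part 3, $\nu\alpha\eta_u=\bar\beta/16$. On the event $\frac{\bar\beta}{16}\sum_{t<k}q_t\le\frac12$, we have $w_t\ge1/2$ for all $t\le k$, and so $x_k=0$. By Markov's inequality this event has probability at least $1-\gamma k/8\ge1/2$.

*Part 4.* In the stated range, $x_k=2\epsilon\eta k\le1/\epsilon$, so $\mathcal L'(x_k)=-2\epsilon$. ∎

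### B.2 Dynamics of the Coupled Instances

For the losses (3), put
$$
\zeta_t=1+\bar\alpha(w_t-u_t),\qquad e_t=bx_t-w_t-\frac1{\bar\alpha},\qquad \tilde e_t=e_t-\varsigma\xi_t-\frac{\varsigma\xi'_t}{\bar\alpha}.
$$
The inner updates are $w_{t+1}=w_t+\bar\beta q_t\tilde e_t$ and $u_{t+1}=u_t+\bar\beta p_t(e_t+\zeta_t/\bar\alpha-\varsigma\xi_t)$. Therefore

$$
\begin{aligned}
x_{t+1}&=x_t+\eta\,(b\zeta_t-\phi'(x_t)),\\
\zeta_{t+1}&=\zeta_t+\bar\alpha\bar\beta q_t\tilde e_t-\bar\beta p_t(\bar\alpha e_t+\zeta_t-\bar\alpha\varsigma\xi_t),\\
e_{t+1}&=e_t-\bar\beta q_t\tilde e_t+b(x_{t+1}-x_t).
\end{aligned}\tag{4}
$$

With $a=1-\gamma$, the conditional means are

$$
\mathbb E_t\zeta_{t+1}=a\zeta_t,\qquad \mathbb E_te_{t+1}=ae_t+b(x_{t+1}-x_t). \tag{5}
$$

The value $x_{t+1}$ is determined before step $t$.

### B.3 Proof of Lemma 2

In Example 4, $(x_0,\zeta_0,e_0)=(0,1,1)$. We also have
$$
\eta h=\frac1{2T}\le\frac\gamma2,\qquad h\theta=\frac1{2\gamma T}.
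$$

**Mean response.** The mean dynamics are linear. Started from $(x,\zeta,e)=(0,0,1)$, they give $x=0$ and $e=a^n$ after $n$ steps. Started from $(0,1,0)$, they give $x=X_n$ and $e=Y_n$, where
$$
X_n=\eta\sum_{t<n}(1-\eta h)^{n-1-t}a^t,\qquad Y_n=\sum_{t<n}a^{n-1-t}(X_{t+1}-X_t).
$$
For $n\le1/(2\gamma)$ we have $a^n\ge1/2$, and hence $\eta n/2\le X_n\le\eta n$. In the same range,
$$
X_{n+1}-X_n=\eta(a^n-hX_n)\ge\eta\big(\tfrac12-\eta hn\big)\ge\eta/4,
$$
so $Y_n\ge\eta n/8$. Let $N=\lfloor1/(8\gamma)\rfloor\ge1/(10\gamma)$. Then

$$
a^n\ge\frac12,\qquad X_n\ge\frac\theta{20},\qquad Y_n\ge\frac\theta{80}\qquad(N\le n\le4N). \tag{6}
$$

**Second moments.** The state equals its mean plus the responses to the martingale differences in (4). These responses are orthogonal. Writing $n=k-1-t$, we obtain

$$
\mathbb Ex_k^2\ge\sum_{t<k}X_n^2\;\mathbb E\operatorname{Var}_t\zeta_{t+1}, \tag{7}
$$

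$$
\mathbb Ee_k^2=(Y_k+a^k)^2+\sum_{t<k}\mathbb E\operatorname{Var}_t\big(Y_n\zeta_{t+1}+a^ne_{t+1}\big).
$$

Now apply Lemma 5 to (4), using $\mathbb E\tilde e_t^2\ge\mathbb Ee_t^2+\sigma^2$ and $\rho\bar\alpha^2\bar\beta^2/J=\gamma m$. This gives

$$
\mathbb E\operatorname{Var}_t\zeta_{t+1}\ge\max\Big\{\frac{\gamma m}2\big(\mathbb Ee_t^2+\sigma^2\big),\ \gamma\bar\beta\sigma^2\Big\}, \tag{8}
$$

$$
\mathbb Ee_k^2\ge(Y_k+a^k)^2+\frac{\gamma m}2\sum_{t<k}\Big(Y_n-\frac{a^n}{\bar\alpha}\Big)^2\,\mathbb Ee_t^2 . \tag{9}
$$

**The noise bound.** For $N\le n\le N+T$, we have $X_n\ge(1-\eta h)^{n-N}X_N\ge\theta/40$. There are at least $T$ such integers $n$, and all of them occur in (7) when $k\ge2T$. The right side of (8) is at least $\gamma\bar\beta\sigma^2(1+\rho\bar\alpha^2)/3$. Using $\bar\beta=J\gamma$,

$$
\mathbb E(hx_k)^2\ge T\cdot\frac{(h\theta)^2}{1600}\cdot\frac{J\gamma^2\sigma^2(1+\rho\bar\alpha^2)}3=\frac{J\sigma^2(1+\rho\bar\alpha^2)}{19200\,T}.
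$$

**The feedback bound.** Suppose $m\theta^2\ge10^6$. Since $m\le\bar\alpha^2$, we have $1/\bar\alpha\le\theta/1000$. By (6), $Y_n-a^n/\bar\alpha\ge\theta/160$ for $N\le n<2N$. We claim that

$$
\mathbb Ee_k^2\ge\frac{(1+\theta)^2}{6400}\qquad\text{for all }k\ge N. \tag{10}
$$

For $N\le k\le4N$, this follows from (6) and the first term of (9). For $k>4N$, keep only the lags $N\le n<2N$ in (9). They correspond to times $N\le t<k$, and their coefficients sum to at least
$$
N\cdot\frac{\gamma m}2\cdot\frac{\theta^2}{160^2}\ge\frac{m\theta^2}{512000}\ge1 .
$$
So (10) follows by induction.

Finally, let $k\ge2T$, so that $k\ge3N$. Use the same lags in (7), together with (6), (8) and (10):

$$
\mathbb E(hx_k)^2\ge h^2N\cdot\frac{\theta^2}{400}\cdot\frac{\gamma m}2\cdot\frac{(1+\theta)^2}{6400}\ge\frac{m\theta^2}{2.048\times10^8}\ge\frac1{300}.\qquad∎
$$

### B.4 Proof of Lemma 3

**The initial gap.** The function $\phi$ is nondecreasing up to $R-1$, and it rises by $\theta b^2/40$ on $[-1,R-1]$. Afterwards it falls by at most
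$$
2\epsilon(R'+2)=4\epsilon\theta b+4c_0\theta+4\epsilon\le\frac{\theta b^2}{40}+4\epsilon ,
$$
where we used $\epsilon\le b/320$. Hence $\inf\phi\ge\phi(-2)-4\epsilon\ge\phi(0)-1$. Also $|\phi'|\le b/10$ everywhere.

**The fluctuations are small.** Here $(x_0,\zeta_0,e_0)=(0,1,0)$. Let $k_1=\lceil2/\gamma\rceil\le3/\gamma$ and $k_2=\lfloor c_0/(\gamma\epsilon^2)\rfloor>k_1$. Let $\tau$ be the first $t\ge k_1$ with $x_t\notin[R,R']$, truncated at $k_2$. Define the martingale differences
$$
n_t=\zeta_{t+1}-a\zeta_t=-\bar\beta\big(p_t-\tfrac1J\big)\zeta_t+\bar\alpha\bar\beta(q_t-p_t)e_t ,
$$
and put $M_k=\sum_{t<k}n_t$. By Lemma 4, (4), (5) and convexity of the square,

$$
\begin{aligned}
\mathbb E_tn_t^2&\le2\gamma\bar\beta\,\zeta_t^2+4\gamma m\,e_t^2,\\
\mathbb E_t\zeta_{t+1}^2&\le(1-\gamma)\zeta_t^2+\mathbb E_tn_t^2,\\
\mathbb E_te_{t+1}^2&\le(1-\gamma/2)e_t^2+2\gamma b^2\theta^2\big(b^2\zeta_t^2+\phi'(x_t)^2\big).
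\end{aligned}
$$

In the last line, the conditional variance is at most $\gamma\bar\beta e_t^2\le\gamma e_t^2/2$. By the definition of $\tau$,
$$
\gamma\sum_{t<\tau}\phi'(x_t)^2\le\frac{3b^2}{100}+4c_0\le b^2 .
$$

Set $Z=\gamma\,\mathbb E\sum_{t<\tau}\zeta_t^2$, $\ U=\gamma\,\mathbb E\sum_{t<\tau}e_t^2$ and $V=\mathbb EM_\tau^2$. These are finite because $\tau$ is bounded. Multiply each of the three inequalities by $\mathbf 1[t<\tau]$, take expectations, and sum over $t$. This gives
$$
V\le2\bar\beta Z+4mU,\qquad Z\le1+V,\qquad U\le4b^4\theta^2(Z+1).
$$
Consequently
$$
V\le(2\bar\beta+16m\theta^2b^4)(2+V)\le0.005\,(2+V),
$$
so $V\le1/64$. By Doob's maximal inequality, the event $\mathcal G=\{\max_{k\le\tau}|M_k|\le1/4\}$ has probability at least $3/4$.

**The iterate crosses the hill and stays there.** Let $S_k=\gamma\sum_{t<k}\zeta_t$. Summing the definition of $n_t$ gives $\zeta_k=1-S_k+M_k$, and hence
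$$
S_{k+1}=aS_k+\gamma(1+M_k),\qquad S_0=0 .
$$
On $\mathcal G$, for $k_1\le k\le\tau$, it follows that $0.6\le\frac34(1-a^k)\le S_k\le\frac54$. By (4),
$$
x_k=\theta bS_k-\eta\sum_{t<k}\phi'(x_t).
$$
The terms with $t<k_1$ contribute at most $\eta k_1b/10\le0.3\,\theta b$ in absolute value. Each later term increases $x_k$ by $2\epsilon\eta$. Therefore
$$
R\le0.3\,\theta b\le x_k\le1.55\,\theta b+2\epsilon\eta k_2\le R' .
$$
This includes $k=\tau$, so $\tau=k_2$ on $\mathcal G$. For $k_1\le k\le k_2$ we conclude that $\mathbb E\,\phi'(x_k)^2\ge\frac34\cdot4\epsilon^2>\epsilon^2$. ∎

### B.5 Completing the Proof

If the tuning is not regular, part 1 or 2 of Lemma 1 gives failure at every step.

Otherwise, take the sum of Example 2 with $\nu=1/16000$ and Examples 3, 4 and 5. In all the examples used, the regularity constants, initial distances and initial gaps are bounded by absolute constants. Only Example 4 has noise, which is additive and has variance at most $\sigma^2$. Assumptions 1–3 therefore hold with an absolute $\ell_0$.

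Since $2T\le\max(4/\eta,4/\gamma)$, parts 3 and 4 of Lemma 1 give failure for all $k\le2T$. By Lemma 2, failure continues at every later step unless

$$
m\theta^2<10^6\qquad\text{and}\qquad T\ge\frac{J\sigma^2(1+\rho\bar\alpha^2)}{19200\,\epsilon^2}. \tag{11}
$$

Assume (11). Lemmas 1 and 3 then give failure for all
$$
k\le\max\Big\{\frac1{2\eta\epsilon^2},\ \frac{c_0}{\gamma\epsilon^2}\Big\},
$$
and this maximum is at least $c_0T/(2\epsilon^2)$.

It remains to bound $T$ from below. We have $T\ge1/\gamma\ge J$. The first inequality in (11) gives
$$
T\ge\frac1{\theta\gamma}\ge\frac{10^{-3}\sqrt m}{\gamma}=10^{-3}J\bar\alpha\sqrt{\rho/\bar\beta}\ge10^{-3}J\bar\alpha\sqrt\rho .
$$
Combine these two bounds with the second inequality in (11) and with $\bar\alpha>1/(4000\epsilon)$. For an absolute $c'>0$,
$$
T\ge c'J\Big(1+\frac{\sqrt\rho}\epsilon+\frac{\sigma^2}{\epsilon^2}+\frac{\rho\sigma^2}{\epsilon^4}\Big)=c'\epsilon^2\mathcal K .
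$$
The algorithm thus fails for all $k\le c_0c'\mathcal K/2$. ∎

## Appendix C: Proof of Theorem 2

The abbreviations of Section 4 are not used in this appendix. Constants $C,c>0$ depend only on $\ell$. Put $\mu=1/\ell$ and

$$
\beta=\alpha\eta_u,\qquad \gamma=\frac\beta J,\qquad M=1+\rho\alpha^2\beta,\qquad S=\sigma^2(1+\rho\alpha^2),\qquad \delta=\frac1{\alpha^2}+\beta S .
$$

Choose $\eta=\eta_\lambda=\theta\gamma$ with $\theta=\vartheta/\sqrt M$. We take $\alpha\ge1$ large and $\beta,\vartheta\le1$ small, with thresholds depending only on $\ell$. None of the constants below depends on $\vartheta$.

Without Assumption 3, replace $\rho$ by $1$ in $M$ and $S$. The proof is then unchanged, because $\rho$ enters only through upper bounds.

### C.1 Tracking Errors

The targets $w_*$ and $z_*$ are compared with a smoothed outer iterate, whose increments are predictable. Define $y_0=\lambda_0$ and $y_{k+1}=y_k+\gamma(\lambda_k-y_k)$. This sequence is used only in the analysis. Set

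$$
d_k=\lambda_k-y_k,\qquad a_k=u_k-w_*(y_k),\qquad b_k=z_k-z_*(y_k).
$$

We drop the index $k$ and mark the next step by $+$. Let $F,v,G$ be the conditional means of $\hat F_k,\hat v_k,g^\lambda_k$. We claim that there are symmetric matrices $H_1,H_2$ with spectra in $[\mu,\ell]$ such that

$$
\begin{aligned}
\|F-H_1a\|&\le C\|d\|,\\
\|v-H_2b\|&\le C\big(\|a\|+\|d\|+(1+\|b\|)/\alpha\big),\\
\|G-\nabla\mathcal L(\lambda)\|&\le C\big(\|a\|+\|b\|+\|d\|+1/\alpha\big).
\end{aligned}\tag{12}
$$

For the first line, write $\nabla_wL_2(y,u)=H_1a$, where $H_1$ is the average Hessian between $w_*(y)$ and $u$. Then change $y$ to $\lambda$.

For the other two, let $H_2$ and $B_2$ be the averages of $\nabla^2_{ww}L_2$ and $\nabla^2_{\lambda w}L_2$ on the segment from $(\lambda,u)$ to $(\lambda,w)$. Then $v=\nabla_wL_1(\lambda,w)+H_2z$ and $G=\nabla_\lambda L_1(\lambda,w)+B_2z$. By the definition of $z_*$ and Lemma 6,

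$$
\begin{aligned}
v-H_2b&=(H_2-H(y))z_*(y)+\nabla_wL_1(\lambda,w)-\nabla_wL_1(y,w_*(y)),\\
G-\nabla\mathcal L(y)&=B_2b+(B_2-B(y))z_*(y)+\nabla_\lambda L_1(\lambda,w)-\nabla_\lambda L_1(y,w_*(y)).
\end{aligned}
$$

Every point of the segment lies within $\|d\|+\|a\|+(C+\|b\|)/\alpha$ of $(y,w_*(y))$. Assumption 1 and Lemma 6 now give (12).

The conditional variance of $\hat F_k$ is at most $\sigma^2$. Under Assumption 3, the conditional variances of $\hat v_k$ and $g^\lambda_k$ are at most $2\sigma^2+2\ell^2\sigma^2\|z\|^2$. Without it, they are at most $2\sigma^2+8\alpha^2\sigma^2$. In either case they are at most $C(S+\|b\|^2)$.

### C.2 A Joint Contraction

By (2) and Lemma 4,
$$
\mathbb E_ka_+=a-\gamma F-\big[w_*(y_+)-w_*(y)\big],\qquad \mathbb E_kb_+=b-\gamma v-\big[z_*(y_+)-z_*(y)\big].
$$
Both brackets have norm at most $C\gamma\|d\|$. The conditional variance of $a_+$ is at most $\gamma\beta\,\mathbb E_k\|\hat F_k\|^2$. That of $b_+$ is at most
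$$
2\gamma\beta\,\mathbb E_k\|\hat v_k\|^2+4\gamma\rho\alpha^2\beta\,\mathbb E_k\|\hat F_k\|^2 .
$$
Also $d_+=(1-\gamma)d-\gamma\theta g^\lambda_k$.

We use (12), the bound $\|I-\gamma H_i\|\le1-\mu\gamma$, and the inequality $((1-s)X+sY)^2\le(1-s)X^2+sY^2$ for $s\in[0,1]$. For some $C_1\ge1$, these give

$$
\begin{aligned}
\mathbb E_k\|a_+\|^2&\le(1-\mu\gamma/2)\|a\|^2+C_1\gamma\big(\|d\|^2+\beta\sigma^2\big),\\
\mathbb E_k\|b_+\|^2&\le(1-\mu\gamma/2)\|b\|^2+C_1\gamma\big(M\|a\|^2+M\|d\|^2+\delta\big),\\
\mathbb E_k\|d_+\|^2&\le(1-\gamma)\|d\|^2+C_1\gamma\theta^2\big(\|G\|^2+\|b\|^2+\delta\big).
\end{aligned}
$$

In the first two lines, the terms $C\gamma\beta\|a\|^2$ and $C\gamma(\beta+\alpha^{-2})\|b\|^2$ have been absorbed into the contraction. This is where $\beta$ must be small and $\alpha$ large.

Let $A=4C_1/\mu$ and $A'=2C_1(1+A)$, and define
$$
V=\|b\|^2+M\big(A\|a\|^2+A'\|d\|^2\big).
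$$
Since $M\theta^2=\vartheta^2$ and $M\sigma^2\le S$, the three inequalities give
$$
\mathbb E_kV_+\le(1-\mu\gamma/4)V+C\gamma\delta+C\gamma\vartheta^2\big(\|G\|^2+\|b\|^2\big).
$$
By (12), $\|G-\nabla\mathcal L(\lambda)\|^2\le C(V+\delta)$. For small $\vartheta$ we therefore have
$$
\mathbb E_kV_+\le\varrho V+C\gamma\big(\vartheta^2\|\nabla\mathcal L(\lambda)\|^2+\delta\big),\qquad \varrho=1-\frac{\mu\gamma}8 .
$$
At the start, $z_0=0$, $d_0=0$ and $\|a_0\|\le\ell$, so $V_0\le CM$. Writing $N_k=\mathbb E\|\nabla\mathcal L(\lambda_k)\|^2$, we obtain

$$
\mathbb EV_k\le CM\varrho^k+W_k,\qquad\text{where } W_0=0,\quad W_{k+1}=\varrho W_k+C\gamma(\vartheta^2N_k+\delta). \tag{13}
$$

### C.3 Descent

Let $\Delta_k=\mathbb E\mathcal L(\lambda_k)-\inf\mathcal L$. Smoothness of $\mathcal L$ and the Cauchy–Schwarz inequality give
$$
\Delta_{k+1}\le\Delta_k-\eta N_k+C\eta\sqrt{N_k(\mathbb EV_k+\delta)}+C\eta^2\big(N_k+\mathbb EV_k+\delta+S\big).
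$$

Insert (13). The initial term $M\varrho^k$ can be large, so we treat it separately. Since $\eta\sqrt M\le\gamma$ and $N_k\le C\Delta_k$, its total contribution is at most $C\gamma\varrho^{k/2}(1+\Delta_k)$. For the remaining terms, use Young's inequality, $\eta\le\vartheta$ and $\eta S\le\delta$. For some $C_2\ge1$,
$$
\Delta_{k+1}\le\Delta_k-\frac\eta2N_k+C_2\eta(W_k+\delta)+C\gamma\varrho^{k/2}(1+\Delta_k).
$$

Put $R_k=\Delta_k+(16C_2\theta/\mu)W_k$, so that $R_0\le\ell$. By (13), the second summand changes in one step by $-2C_2\eta W_k+C\eta(\vartheta^2N_k+\delta)$. For small $\vartheta$, it follows that

$$
R_{k+1}\le R_k-\frac\eta4(N_k+W_k)+C\eta\delta+C\gamma\varrho^{k/2}(1+R_k). \tag{14}
$$

Since $\sum_k\gamma\varrho^{k/2}\le16/\mu$, the products $\Pi_k=\prod_{i<k}(1+C\gamma\varrho^{i/2})$ lie between $1$ and a constant. Add $1$ to both sides of (14), divide by $\Pi_{k+1}$, and telescope:

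$$
\frac1K\sum_{k<K}N_k\le C\Big(\frac1{\eta K}+\delta\Big). \tag{15}
$$

If $\mathcal L$ is $\mu$-strongly convex, then $N_k\ge2\mu\Delta_k$, and so $R_k\le C(N_k+W_k)$. For some $0<c\le\mu/32$, inequality (14) becomes
$$
R_{k+1}\le\exp\big(-c\eta+C\gamma\varrho^{k/2}\big)R_k+C\eta\delta+C\gamma\varrho^{k/2}.
$$
Unroll this recursion, using $\varrho^{1/2}e^{c\eta}\le e^{-\mu\gamma/32}$:

$$
N_K\le CR_K\le C\big(e^{-c\eta K}+\delta\big). \tag{16}
$$

### C.4 Choice of Parameters

Take $\alpha=C'/\epsilon$ and $\beta=c'\min(1,\epsilon^2/S)$, with $\beta=c'$ if $S=0$. For $C'$ large and $c'$ small, the terms $C\delta$ in (15) and (16) are at most $\epsilon^2/2$. Moreover,

$$
\frac1\eta=\frac{J\sqrt M}{\vartheta\beta}\le CJ\Big(\frac1\beta+\alpha\sqrt{\frac\rho\beta}\Big)\le CJ\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{\rho\sigma^2}{\epsilon^4}+\frac{\sqrt\rho}{\epsilon}+\frac{\sqrt\rho\,\sigma}{\epsilon^2}+\frac{\rho\sigma}{\epsilon^3}\Big).
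$$

Since $\sqrt\rho\,\sigma\epsilon^{-2}\le1+\rho\sigma^2\epsilon^{-4}$, this gives $1/\eta\le C\epsilon^2\mathcal K^+$. Parts 1 and 2 now follow from (15) and (16). ∎

## Appendix D: Proof of Theorem 3

Example 1 satisfies the assumptions with $\ell=3$, and its $\mathcal L$ is $1$-strongly convex. The directions $g^w$ and $g^\lambda$ vanish whenever $x=w=0$, so every linear variant keeps $x_k=w_k=0$. As in Appendix B.1, success forces $\alpha>1/(4\epsilon)$.

Now consider the following instance, with $w$ in block 1, independent uniform signs $\xi,\xi'$, and zero initialization:
$$
L_2(x,w;\xi)=\tfrac12(w-x)^2+\sigma\xi w,\qquad L_1(x,w;\xi')=\tfrac12x^2+w+\sigma\xi'w .
$$
It also satisfies the assumptions with $\ell=3$, and $\mathcal L'(x)=x+1$. The three directions are

$$
\begin{aligned}
g^u_t&=p_t(u_t-x_t+\sigma\xi_t)=\tfrac1J(u_t-x_t)+n'_t,\\
g^w_t&=q_t\big(1+\sigma\xi'_t+\alpha(w_t-x_t+\sigma\xi_t)\big)=\tfrac\alpha J(w_t-x_t)+\big(\tfrac1J+n_t\big),\\
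g^\lambda_t&=x_t-\alpha(w_t-u_t),
\end{aligned}
$$

where $n_t,n'_t$ are martingale differences. The iterates thus solve a linear recursion with deterministic coefficients, zero initial state, and inputs $\frac1J+n_t$ and $n'_t$. Hence there are deterministic numbers $\kappa_t,\kappa'_t$ with
$$
x_K=\sum_{t<K}\Big[\kappa_t\big(\tfrac1J+n_t\big)+\kappa'_tn'_t\Big].
$$
In particular, $\bar x:=\mathbb Ex_K=\frac1J\sum_t\kappa_t$.

The coefficient of $q_t$ in $\kappa_tg^w_t+\kappa'_tg^u_t$ has second moment at least $\kappa_t^2\alpha^2\sigma^2$. Orthogonality, both parts of Lemma 5, and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}x_K=\sum_{t<K}\mathbb E\operatorname{Var}_t\big(\kappa_tg^w_t+\kappa'_tg^u_t\big)\ge\frac{\sigma^2}J\max\Big\{1,\frac{\rho\alpha^2}2\Big\}\sum_{t<K}\kappa_t^2\ge\Lambda\bar x^2,
$$

where $\Lambda=J\sigma^2\max\{1,\rho\alpha^2/2\}/K$. Therefore
$$
\epsilon^2\ge\mathbb E(x_K+1)^2\ge(\bar x+1)^2+\Lambda\bar x^2\ge\frac{\Lambda}{1+\Lambda},
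$$
which forces $\Lambda\le2\epsilon^2$. Using $\alpha>1/(4\epsilon)$, we conclude that

$$
K\ge\frac{J\sigma^2}{2\epsilon^2}\max\Big\{1,\frac{\rho}{32\epsilon^2}\Big\}\ge\frac{J\sigma^2}{66}\Big(\frac1{\epsilon^2}+\frac\rho{\epsilon^4}\Big).\qquad∎
$$
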